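# An Accelerated Smoothing Descent Algorithm and Matching Deterministic Complexity Bounds for Constrained Non-Lipschitz Composite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the minimization, over a closed convex set, of a smooth function plus $m$ terms $\varphi(\|d_iu\|)$, where the $d_i$ are linear maps and $\varphi$ is a concave, possibly non-Lipschitz potential. Accuracy is measured by the stationarity residual in which the regularizer may be subdifferentiated at an argument shifted by at most $\varepsilon$. For $\varphi(t)=t^p$, $0<p<1$, and fixed bounds on the smoothness, operator norm and initial gap, an accelerated smoothing descent algorithm uses $O(\varepsilon^{-2})$ gradients of the smooth term and $O(\min\{\varepsilon^{-3},m^{(2-p)/4}\varepsilon^{p/2-3})\}$ matrix-vector products and projections. Earlier smoothing bounds have order $\varepsilon^{p-4}$ or worse. The new bound is optimal for deterministic first-order methods, for every $m$, when the smooth term may be nonconvex and the linear maps and their dimensions are arbitrary. As $\varepsilon\to0$, every accumulation point of the outputs is (affine-scaled) Clarke stationary. For the box constrained isotropic image model with $\varphi(t)=t^p$, a variant needs $O(\varepsilon^{-2})$ iterations and no shift, with an explicit constant depending on the image size.

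**Keywords** Constrained non-Lipschitz optimization, Smooth approximation, Accelerated gradient method, Oracle complexity, Image reconstruction

**2000 MR Subject Classification** 65K05, 90C26, 90C60, 94A08

## 1 Introduction

Concave potentials are widely used in sparse recovery and image reconstruction because they suppress small differences while retaining large ones (see [4, 6, 9]). They lead to problems of the form

$$\min_{u\in\Omega}\ F(u)=\sum_{i=1}^m\varphi(\|d_iu\|)+h(u),\tag{1.1}$$

where $\Omega$ is closed and convex, $h$ is smooth and possibly nonconvex, and the $d_i$ are linear maps. In imaging, $d_i$ is the discrete gradient at pixel $i$, $h$ is a least squares term and $\Omega$ is a box. The model non-Lipschitz potential is $\varphi(t)=t^p$ with $0<p<1$.

Chen, Liu and Wang [8] introduced an extrapolated smoothing descent algorithm (ESDA for short) for the imaging objective on a compact convex set. Their main theorem states that the iterates at which the smoothing parameter is reduced accumulate only at (affine-scaled) Clarke stationary points. In their accompanying bound $O(\varepsilon_{\rm tol}^{-2})$, the tolerance is a step length and so contains a vanishing stepsize. Expressed in terms of the stationarity error $\varepsilon$, the estimate [8, (3.11)] is $O(\varepsilon^{2p-8})$ for $t^p$.

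Better bounds are known for related problems. Liu, Ma, Dai and Zhang [12] obtained $O(\varepsilon^{p-4})$ for composite $\ell_p$ terms on polyhedra, and Wang and Chen [16] obtained the same order on compact manifolds. Zhang, Marumo, Pong and Takeda [19] proved $\widetilde O(\varepsilon^{-4})$ for general continuous outer functions on compact domains. The $O(\varepsilon^{-2})$ bound in [2] concerns a scaled residual, and the bounds in [7] count only evaluations for partially separable problems.

For Lipschitz weakly convex outer functions, variable smoothing gives $O(\varepsilon^{-3})$ (see [3]). For smooth nonconvex-concave minimax problems, acceleration gives the exponent $5/2$ (see [10]), which was recently shown to be optimal (see [14, 20]). These results do not cover $t^p$, which is neither Lipschitz nor weakly convex.

In this paper, we retain the stationarity conclusion of [8] and determine the worst-case cost of reaching it. Smoothing $t^p$ at level $\eta$ creates both positive and negative curvature of order $\eta^{p-2}$. We handle the positive part by acceleration. We remove the negative part by reweighting, and absorb the resulting error in a small shift of the argument of $\varphi$. The contributions are the following.

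- We give an algorithm whose cost for $t^p$ is $O(\min\{\varepsilon^{-3},m^{(2-p)/4}\varepsilon^{p/2-3}\})$, with only $O(\varepsilon^{-2})$ evaluations of $\nabla h$ (Theorems 3.1 and 3.2). For fixed $m$, the exponent falls from $4-p$ to $3-p/2$. The analysis covers all potentials in Assumption 2.1 and uses no second derivative of $\varphi$, constraint qualification or Kurdyka-Łojasiewicz property.
- We prove a lower bound for deterministic first-order methods that matches in both $\varepsilon$ and $m$, provided $t\varphi'(t)$ is nondecreasing near zero (Theorem 4.1). The hard instances have nonconvex $h$ and general high-dimensional maps $d_i$. For large $m$, the order $\varepsilon^{-3}$ is necessary even when $d_iu\in\mathbb R^2$.
- For the box constrained isotropic image model with a non-Lipschitz potential, we obtain $O(\varepsilon^{-2})$ iterations without any shift (Theorem 5.1). For $t^p$, the constant is polynomial in the number of pixels and a bound on $\nabla h$.

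Our stationarity measure is the one used in [3, 19]. For fixed $m$, smoothed-gradient tests of the kind used in [8, 12, 16] control it up to a constant factor. The converse can fail, because those tests evaluate $\varphi'$ at the unshifted large blocks. For general $\Omega$, we claim no improvement for those finer tests.

Section 2 presents the assumptions and the algorithm, and Section 3 contains its analysis. Section 4 proves the lower bound, Section 5 treats the image model, and Section 6 concludes.

## 2 The Problem and the Algorithm

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a closed convex set $C$, the projection is $\Pi_C$ and the normal cone is $N_C$.

Suppose that $\nabla g$ is $\ell$-Lipschitz on $C$, $v\in C$, and $v^+=\Pi_C(v-\nabla g(v)/\ell)$. The descent lemma and the optimality condition for the projection give

$$g(v^+)\le g(v)-\tfrac\ell2\|v^+-v\|^2,\qquad \operatorname{dist}(0,\nabla g(v^+)+N_C(v^+))\le2\ell\|v^+-v\|.\tag{2.1}$$

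**Lemma 2.1** *Let $Q:\mathbb R^n\to\mathbb R$ be $L$-strongly convex with $L\kappa$-Lipschitz gradient, and let $Q^*=\min_CQ$. Let $\mathcal A(v)\in C$ be the result of $N=\lceil\sqrt{8\kappa}\rceil$ steps of the accelerated projected gradient method (FISTA) from $v\in C$. Then*

$$Q(\mathcal A(v))-Q^*\le\tfrac12(Q(v)-Q^*).$$

**Proof** Let $v^*$ be the minimizer. By [1, Theorem 10.34], the left side is at most $2L\kappa\|v-v^*\|^2/(N+1)^2$. Strong convexity gives $L\|v-v^*\|^2\le2(Q(v)-Q^*)$. ∎

**Lemma 2.2** *If $\psi\in C^1[0,\infty)$, $\psi'(0)=0$ and $\psi'$ is $\Lambda$-Lipschitz, then $x\mapsto\psi(\|x\|)$ has a $\Lambda$-Lipschitz gradient.*

**Proof** For unit vectors $e,e'$ and $s,t\ge0$,

$$\|\psi'(s)e-\psi'(t)e'\|^2=(\psi'(s)-\psi'(t))^2+\psi'(s)\psi'(t)\|e-e'\|^2\le\Lambda^2\|se-te'\|^2.\qquad∎$$

### 2.2 The problem and basic assumptions

Let $d_i\in\mathbb R^{q\times n}$, $D=(d_1;\dots;d_m)$ and $\Phi(z)=\sum_i\varphi(\|z_i\|)$, so that $F(u)=\Phi(Du)+h(u)$. Fix $L,\Delta>0$.

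**Assumption 2.1**

(a) $\varphi$ is continuous, concave and nondecreasing on $[0,\infty)$ and $C^1$ on $(0,\infty)$, with $\varphi(0)=0$ and $\varphi'(0^+)\in(0,\infty]$.

(b) $\Omega$ is closed and convex, $h\in C^1(\mathbb R^n)$, $\nabla h$ is $L$-Lipschitz on $\Omega$, and $\|D\|\le L$.

(c) A point $u_{\rm in}\in\Omega$ is given with $F(u_{\rm in})-\inf_\Omega h\le\Delta$.

For a least squares term, any positive $\Delta\ge F(u_{\rm in})$ will do.

The subdifferential $\partial\Phi(z)$ consists of the vectors $y$ with

$$y_i=\varphi'(\|z_i\|)\frac{z_i}{\|z_i\|}\ \text{ if }z_i\ne0,\qquad \|y_i\|\le\varphi'(0^+)\ \text{ if }z_i=0.$$

**Definition 2.1** (see [3, 19]) *A point $u\in\Omega$ is $\varepsilon$-stationary if there are $z$ and $y\in\partial\Phi(z)$ such that*

$$\|z-Du\|\le\varepsilon,\qquad\operatorname{dist}(0,\nabla h(u)+D^Ty+N_\Omega(u))\le\varepsilon.\tag{2.2}$$

*It is $\varepsilon$-stationary without shift if one can take $z=Du$.*

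The second inequality in (2.2) implies

$$\langle\nabla h(u)+D^Ty,u'-u\rangle\ge-\varepsilon\|u'-u\|\qquad\text{for all }u'\in\Omega.\tag{2.3}$$

For $u\in\Omega$, put

$$I(u)=\{i:d_iu=0\},\qquad g(u)=\nabla h(u)+\sum_{i\notin I(u)}\varphi'(\|d_iu\|)\frac{d_i^Td_iu}{\|d_iu\|}.$$

**Definition 2.2** *A point $u\in\Omega$ is stationary if, with the convention $\infty\cdot0=0$,*

$$\langle g(u),v-u\rangle+\varphi'(0^+)\sum_{i\in I(u)}\|d_iv\|\ge0\qquad\text{for all }v\in\Omega.\tag{2.4}$$

**Remark 2.1** Condition (2.4) gives both stationarity conclusions of [8, Theorem 3.3]. If $\varphi'(0^+)<\infty$, its left side is a finite convex function of $v$, minimized over $\Omega$ at $u$. The optimality condition for this minimum is Clarke stationarity. If $\varphi'(0^+)=\infty$, it says that $\langle g(u),v-u\rangle\ge0$ whenever $v\in\Omega$ and $d_iv=0$ for $i\in I(u)$. This is the affine-scaled condition [8, (3.30)].

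### 2.3 The algorithm

We combine a Huber-type smoothing (see [9]), reweighting (see [4]) and accelerated solution of proximal subproblems (see [10]). For $\eta>0$, let

$$\chi_\eta(t)=\int_0^t\min\{s/\eta,1\}\,ds,\qquad\varphi_\eta(t)=\int_0^t\varphi'(\max\{s,\eta\})\chi_\eta'(s)\,ds.$$

Let $F_\eta$ be $F$ with $\varphi_\eta$ in place of $\varphi$. For $u\in\Omega$, define the weights $w_i=\varphi'(\max\{\|d_iu\|,\eta\})$ and the model

$$Q_u(v)=\langle\nabla h(u),v-u\rangle+\frac L2\|v-u\|^2+\sum_iw_i\big[\chi_\eta(\|d_iv\|)-\chi_\eta(\|d_iu\|)\big].$$

**Proposition 2.1** *Let $\rho=\varphi'(\eta)/\eta$ and $\kappa=1+L\rho$.*

(i) *We have $0\le\varphi_\eta\le\varphi$, and $\varphi_\eta(t)=\rho t^2/2$ on $[0,\eta]$. The difference $\varphi-\varphi_\eta$ is nondecreasing, and is constant on $[\eta,\infty)$.*

(ii) *$Q_u(u)=0$, and $F_\eta(v)\le F_\eta(u)+Q_u(v)$ for $v\in\Omega$.*

(iii) *$Q_u$ is $L$-strongly convex and has an $L\kappa$-Lipschitz gradient on $\mathbb R^n$.*

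**Proof** On $(0,\eta]$ we have $\varphi_\eta'(t)=\rho t\le\varphi'(t)$, and on $[\eta,\infty)$ we have $\varphi_\eta'=\varphi'$. This gives (i).

The function $s\mapsto\varphi'(\max\{s,\eta\})$ is nonincreasing and $\chi_\eta'\ge0$. Hence, for all $t,t'\ge0$,

$$\varphi_\eta(t')-\varphi_\eta(t)\le\varphi'(\max\{t,\eta\})\,[\chi_\eta(t')-\chi_\eta(t)].$$

Summing over the blocks and applying the descent lemma to $h$ gives (ii).

The function $\chi_\eta(\|\cdot\|)$ is convex, and its gradient is $\eta^{-1}$-Lipschitz by Lemma 2.2. Since $0\le w_i\le\rho\eta$, the gradient of $Q_u$ has Lipschitz constant at most $L+\rho\|D\|^2\le L\kappa$. This gives (iii). ∎

For a tolerance $\varepsilon>0$, set

$$\eta_0=\frac{\varepsilon}{\sqrt{2m}},\qquad\rho=\rho(\varepsilon,m)=\min\Big\{\frac{\varphi'(\eta_0)}{\eta_0},\ \frac{4\Delta}{\varepsilon^2}\Big\}.\tag{2.5}$$

If the first term attains the minimum, let $\eta=\eta_0$. Otherwise choose $\eta>\eta_0$ with $\varphi'(\eta)/\eta=\rho$. This is possible because $\varphi'(t)/t$ is continuous and tends to zero at infinity.

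**Algorithm 1: Accelerated Smoothing Descent Algorithm (ASDA for short)**

**Step 0:** Input $\varepsilon>0$ and choose $\rho,\eta$ as above. Set $\kappa=1+L\rho$ and $\delta=\varepsilon^2/(100L)$. Choose $u_0\in\Omega$ with $F_\eta(u_0)\le F(u_{\rm in})$, for instance $u_0=u_{\rm in}$.

**Step 1:** For $k=0,1,2,\dots$,

- **Step 1.1:** Let $Q_k=Q_{u_k}$, and let $\mathcal A_k$ be the map of Lemma 2.1 for $Q_k$ on $\Omega$. Compute $v_k=\mathcal A_k(u_k)$.
- **Step 1.2:** If $Q_k(v_k)\le-\delta$, set $u_{k+1}=v_k$. Otherwise go to Step 2.

**Step 2:** Starting from $v_k$, apply $\mathcal A_k$ another $J=\lceil\log_2\kappa\rceil$ times to obtain $\widehat u$.

**Step 3:** Output $\overline u=\Pi_\Omega(\widehat u-(L\kappa)^{-1}\nabla Q_k(\widehat u))$.

Each projected gradient step uses one projection and one product with each of $D$ and $D^T$. Each pass through Step 1 also uses one evaluation of $\nabla h$ and two more products with $D$.

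## 3 Convergence and Complexity Analysis

We first bound the cost of one run.

**Theorem 3.1** *Suppose that Assumption 2.1 holds, and let $T=1+100L\Delta\varepsilon^{-2}$.*

1. *ASDA stops after at most $T$ evaluations of $\nabla h$ and at most*
$$2T\Big\lceil\sqrt{8(1+L\rho(\varepsilon,m))}\Big\rceil+1\tag{3.1}$$
*projected gradient steps.*
2. *The output $\overline u$ is $\varepsilon$-stationary, and the multiplier in (2.2) can be chosen so that $\langle y_i,d_i\overline u\rangle\ge0$ for every $i$.*

**Proof** By Proposition 2.1, each accepted step lowers $F_\eta$ by at least $\delta$, and $F_\eta\ge\inf_\Omega h$ on $\Omega$. Thus Step 1 is executed at most $1+\Delta/\delta=T$ times. Moreover $J\le\kappa\le1+4L\Delta\varepsilon^{-2}\le T$. This proves Part 1.

For Part 2, let $k$ be the last index and write $Q=Q_k$. Let $v^*$ minimize $Q$ on $\Omega$, with value $Q^*\le0$. Lemma 2.1 and the failed test give $-\delta<Q(v_k)\le Q^*/2$. Therefore

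$$Q(u_k)-Q^*<2\delta,\qquad Q(v_k)-Q^*<\delta,\qquad Q(\widehat u)-Q^*\le\delta/\kappa.$$

Also $Q(\overline u)\le Q(\widehat u)\le Q(v_k)\le0$. By (2.1), $\|\overline u-\widehat u\|\le\kappa^{-1}\sqrt{2\delta/L}$, and so

$$\operatorname{dist}(0,\nabla Q(\overline u)+N_\Omega(\overline u))\le2\sqrt{2L\delta}\le0.3\,\varepsilon.\tag{3.2}$$

Strong convexity gives

$$L\|\overline u-u_k\|\le L\|\overline u-v^*\|+L\|v^*-u_k\|\le(\sqrt2+2)\sqrt{L\delta}\le0.35\,\varepsilon.\tag{3.3}$$

Put $t_i=\|d_i\overline u\|$ and $s_i=\max\{\|d_iu_k\|,\eta\}$, and define

$$y_i=\varphi'(s_i)\frac{d_i\overline u}{\max\{t_i,\eta\}},\qquad z_i=\begin{cases}s_i\,d_i\overline u/t_i,&t_i>\eta,\\0,&t_i\le\eta.\end{cases}$$

A nonzero $z_i$ thus has the direction of the new block and the length used to compute the old weight. It follows that $y\in\partial\Phi(z)$ and $\langle y_i,d_i\overline u\rangle\ge0$. Since

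$$\nabla Q(\overline u)=\nabla h(u_k)+L(\overline u-u_k)+D^Ty,$$

the estimates (3.2) and (3.3) yield

$$\operatorname{dist}(0,\nabla h(\overline u)+D^Ty+N_\Omega(\overline u))\le0.3\,\varepsilon+2L\|\overline u-u_k\|\le\varepsilon.$$

It remains to bound the shift. If $t_i>\eta$, then $\|z_i-d_i\overline u\|=|s_i-t_i|\le\|d_i(\overline u-u_k)\|$. The other blocks contribute $\Sigma=\sum_{t_i\le\eta}t_i^2$ to the squared shift.

If $\eta=\eta_0$, then $\Sigma\le m\eta_0^2=\varepsilon^2/2$. Otherwise $\rho=4\Delta/\varepsilon^2$. Since $F_\eta(\overline u)\le F_\eta(u_k)\le F(u_{\rm in})$, Proposition 2.1(i) gives

$$\tfrac\rho2\Sigma\le F_\eta(\overline u)-h(\overline u)\le\Delta,$$

and again $\Sigma\le\varepsilon^2/2$. In both cases, $\|z-D\overline u\|^2\le\varepsilon^2/2+(0.35\,\varepsilon)^2\le\varepsilon^2$. ∎

Table 1 evaluates (3.1) for the four potentials listed in [8].

**Table 1** Orders of the number of gradient steps, with $\lambda>0$ and $0<p<1$. The constants in the last column depend only on $\varphi,L,\Delta$.

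| $\varphi(t)$ | ESDA, fixed $m$ | ASDA |
|---|---|---|
| $\frac{\lambda t}{1+\lambda t}$, $\ \ln(1+\lambda t)$ | $\varepsilon^{-4}$ | $\min\{\varepsilon^{-3},\ m^{1/4}\varepsilon^{-5/2}\}$ |
| $t^p$, $\ \ln(1+\lambda t^p)$ | $\varepsilon^{2p-8}$ | $\min\{\varepsilon^{-3},\ m^{(2-p)/4}\varepsilon^{p/2-3}\}$ |

We now let $\varepsilon\to0$. The multipliers need not be bounded, and the sign condition in Theorem 3.1 takes the place of a bound.

**Lemma 3.1** *Let $(u^j,z^j,y^j)$ satisfy Definition 2.1 with tolerances $\varepsilon_j\to0$, and suppose that $\langle y_i^j,d_iu^j\rangle\ge0$ for all $i,j$. If $u^j\to u^*$, then $u^*$ is stationary.*

**Proof** Fix $v\in\Omega$. For $i\notin I(u^*)$, we have $z_i^j\to d_iu^*\ne0$, so $y_i^j\to\varphi'(\|d_iu^*\|)d_iu^*/\|d_iu^*\|$. For $i\in I(u^*)$,

$$\langle y_i^j,d_i(v-u^j)\rangle\le\langle y_i^j,d_iv\rangle\le\varphi'(0^+)\|d_iv\|.$$

Insert this bound in (2.3) with $u'=v$ and let $j\to\infty$ to obtain (2.4). ∎

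**Theorem 3.2** *Suppose that Assumption 2.1 holds. Run ASDA with tolerances $\varepsilon_j\downarrow0$, starting each run at the preceding output if Step 0 permits it, and at $u_{\rm in}$ otherwise.*

1. *If $\Omega$ is bounded, the outputs have an accumulation point.*
2. *Every accumulation point satisfies (2.4). In particular, it is Clarke stationary if $\varphi'(0^+)<\infty$, and affine-scaled Clarke stationary if $\varphi'(0^+)=\infty$.*

**Proof** Part 1 follows from compactness. Part 2 follows from Theorem 3.1, Lemma 3.1 and Remark 2.1. ∎

## 4 Lower Complexity Bound

A *deterministic first-order method* is given $\varphi,L,\Delta,\varepsilon,n,m,q$ and $u_{\rm in}$. In each oracle call, it chooses an arbitrary pair $(u,y)$ as a function of the earlier answers and receives

$$h(u),\quad\nabla h(u),\quad\Pi_\Omega(u),\quad Du,\quad D^Ty.$$

All other computation, including the proximal map of $\Phi$, is free. Both ESDA and ASDA belong to this class.

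**Theorem 4.1** *Fix $L,\Delta>0$ and $\varphi$ satisfying Assumption 2.1(a). There are $c_0,C_0,\varepsilon_0>0$, depending only on these data, such that the following hold for every $0<\varepsilon\le\varepsilon_0$ and every deterministic first-order method.*

1. *Suppose that $t\varphi'(t)$ is nondecreasing near zero. For every $m\ge1$, there is an instance with $m$ blocks on which the method does not return an $\varepsilon$-stationary point within $c_0\varepsilon^{-2}\sqrt{\rho(\varepsilon,m)}$ calls. The dimensions $n,q$ may depend on $\varepsilon$ and $m$.*
2. *For every $m\ge C_0\varepsilon^{-6}$, there is an instance with $m$ blocks and $q=2$ on which the method does not return an $\varepsilon$-stationary point within $c_0\varepsilon^{-3}$ calls.*

*All these instances satisfy Assumption 2.1 with compact $\Omega$.*

The four potentials in Table 1 satisfy the condition in Part 1, so the last column of that table is sharp.

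The construction uses the zero-chain and resisting oracle technique (see [5, 13]). Placing a slow linear chain between consecutive nonconvex steps goes back to [15] and is also used in [11]. Related minimax constructions appear in [14, 20], and the latter also uses a norm constraint that is shown to be inactive. Here there are two further difficulties: a concave potential exerts little force on a large block, and a zero block may carry an arbitrary multiplier. We overcome them by limiting the total weight of the active chains and by spreading the chain differences over the blocks.

### 4.1 An auxiliary function

Fix integers $K\ge2$ and $R\ge1$. For $1\le r\le R$ and $1\le j\le K^2$, introduce a chain

$$x^{r,j}=(a_{r,j},c_{r,j},b_{r,j})\in\mathbb R\times\mathbb R^{K-1}\times\mathbb R.$$

Add scalars $\xi_1,\dots,\xi_R$, and order the coordinates as

$$x=(x^{1,1},\dots,x^{1,K^2},\xi_1,\ \dots,\ x^{R,1},\dots,x^{R,K^2},\xi_R)\in\mathbb R^M,$$

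where $M=R(K^3+K^2+1)$. The vectors $a_r,b_r,c_r$ collect the corresponding variables over $j$. Let $E_t$ be the span of the first $t$ coordinate vectors, with $E_0=\{0\}$.

The matrix $A\in\mathbb R^{M\times M}$ computes, for each chain, the $K$ successive differences of the list

$$(a_{r,j}/\sqrt K,\ c_{r,j},\ b_{r,j}/\sqrt K).\tag{4.1}$$

Each difference is stored at the position of its later entry, and all other entries of $Ax$ are zero. On each chain, $A$ annihilates $e=(1,K^{-1/2},\dots,K^{-1/2},1)$, and $\|e\|<\sqrt3$.

Let $X$ be the compact convex set defined by

$$a_r\ge0,\quad\|a_r\|\le2K,\quad\|c_r\|\le2K,\quad b_r\in[0,1]^{K^2}\quad(1\le r\le R),\qquad K\ge\xi_1\ge\dots\ge\xi_R\ge0.$$

With $b_{r,0}=1$ and $\xi_0=K$, define

$$f_r=-\sum_{j=1}^{K^2}b_{r,j-1}a_{r,j},\qquad\omega_r=\frac{\xi_{r-1}^2-\xi_r^2}{K^2},\qquad f=\sum_{r=1}^R\big(\omega_rf_r-b_{r,K^2}\xi_r-3\xi_r^2\big).$$

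**Lemma 4.1** *These objects have the following properties.*

(i) *For $0\le t<M$, the maps $\Pi_X$ and $A^T$ send $E_t$ into $E_t$, while $A$ and $\nabla f$ send $E_t$ into $E_{t+1}$.*

(ii) *$\|A\|\le2$ and $f(0)=0$. On $X$, we have $\|x\|^2\le10RK^2$, $f\ge-6RK^2$ and $\|\nabla^2f\|\le21$.*

(iii) *For each $x\in X$, there is $x'\in X\cap\ker A$ with $\langle\nabla f(x),x'-x\rangle\le2K^2$.*

(iv) *If $x\in X$, $\xi_R=0$ and $\|Ax\|<1$, there is a unit vector $\nu\in\ker A$ such that $\langle\nabla f(x),\nu\rangle\le-2/5$ and $x+\tau\nu\in X$ for small $\tau>0$.*

**Proof** Set $f_{R+1}=0$. The function $f$ does not depend on the $c_{r,j}$, and

$$\frac{\partial f}{\partial a_{r,j}}=-\omega_rb_{r,j-1},\qquad\frac{\partial f}{\partial b_{r,j}}=\begin{cases}-\omega_ra_{r,j+1},&j<K^2,\\-\xi_r,&j=K^2,\end{cases}$$

$$\frac{\partial f}{\partial\xi_r}=\frac{2\xi_r}{K^2}(f_{r+1}-f_r)-b_{r,K^2}-6\xi_r.$$

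On $X$, the Cauchy-Schwarz inequality and the ordering of the $\xi_r$ give

$$-2K^2\le f_r\le0,\qquad\omega_r\ge0,\qquad\sum_r\omega_r\le1,\qquad\frac{\partial f}{\partial\xi_r}\le-b_{r,K^2}-2\xi_r.\tag{4.2}$$

(i) Setting all coordinates after the $t$-th to zero preserves $X$ and does not increase the distance to a point of $E_t$. This proves the claim for $\Pi_X$. The claims for $A$ and $A^T$ hold because $A$ is lower bidiagonal. By the formulas above, for $i\ge2$ the $i$-th partial derivative vanishes whenever all coordinates from position $i-1$ onward vanish. For $a_{r,1}$ with $r\ge2$, this is because $\xi_{r-1}=\xi_r=0$ implies $\omega_r=0$.

(ii) The claims about $A$, $f(0)$ and $\|x\|$ follow from the definitions. By (4.2), $f\ge-2K^2-RK-3RK^2\ge-6RK^2$.

For the Hessian, take a unit direction with components $\zeta_r$ along $\xi_r$ and $\nu_r$ along $(a_r,c_r,b_r)$, and put $\zeta_0=0$. We have $\|\nabla^2f_r\|\le1$ and, on $X$, $\|\nabla f_r\|\le\sqrt5K$. The second derivative of $\sum_r\omega_rf_r$ in this direction is therefore bounded in absolute value by

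$$\sum_r\omega_r\|\nu_r\|^2+4\sqrt5\sum_r(|\zeta_{r-1}|+|\zeta_r|)\|\nu_r\|+\frac2{K^2}\sum_r\zeta_r^2|f_{r+1}-f_r|\le1+4\sqrt5+4.$$

The remaining terms of $f$ contribute at most $7$, and $12+4\sqrt5<21$.

(iii) Keep the $\xi_r$ and replace each $x^{r,j}$ by $b_{r,j}e$. The resulting point $x'$ lies in $X\cap\ker A$, and

$$\langle\nabla f(x),x'-x\rangle=\sum_r\omega_r\sum_jb_{r,j-1}(a_{r,j}-b_{r,j})\le-\sum_r\omega_rf_r\le2K^2.$$

(iv) Each entry of (4.1) differs from the last one by at most $\sqrt K\|(Ax)^{r,j}\|$. Hence, for every $r$,

$$\max\{\|a_r\|,\|c_r\|\}\le\|b_r\|+K\|Ax\|<2K,$$

so the norm constraints in $X$ are inactive. Let $r$ be the first index with $\xi_r<K$. Then $\xi_{r-1}=K$.

If $\xi_r\ge1/2$ or $b_{r,K^2}=1$, let $\nu$ be the coordinate vector of $\xi_r$. It is a feasible direction in $\ker A$, and the derivative along it is at most $-1$ by (4.2).

Otherwise $\omega_r\ge3/4$, and there is a first $j\ge1$ with $b_{r,j}<1$. Then $b_{r,j-1}=1$. The direction equal to $e$ on chain $(r,j)$ and zero elsewhere is feasible and lies in $\ker A$. The derivative along it is at most $-\omega_r$. Normalizing proves the claim, since $3/(4\sqrt3)>2/5$. ∎

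### 4.2 Proof of Theorem 4.1

**Step 1: Parameters.** Choose $t_0>0$ with $\beta:=\varphi'(t_0)>0$. For Part 1, also require that $t\varphi'(t)$ be nondecreasing on $(0,t_0]$. Choose $\sigma>0$ such that

$$1134\sigma^2\le L\Delta,\qquad404\sigma\le t_0,\qquad403\sigma/L\le\beta/16.$$

Assume $\varepsilon\le\min\{\sigma,4\Delta/\beta\}$. Then (2.5) gives $\beta/\varepsilon\le\rho\le4\Delta/\varepsilon^2$ for every $m$.

For Part 1, set

$$\gamma=\min\{L/6048,\ \sigma^2/(4\Delta)\}^{1/2},\qquad K=\lfloor\gamma\sqrt\rho\rfloor,\qquad R=\lfloor\sigma^2/(\varepsilon K)^2\rfloor,\qquad q=2M.$$

For Part 2, set $K=\lfloor\sigma/\varepsilon\rfloor$, $R=1$ and $q=2$, and choose $C_0$ so that $C_0\varepsilon^{-6}\ge M^2$.

For small $\varepsilon_0$, independent of $m$, both choices satisfy $K\ge2$, $R\ge1$ and $RK^2\le\sigma^2/\varepsilon^2$. Moreover $M-1\ge RK^3$. This is at least $\gamma\sigma^2\sqrt\rho/(4\varepsilon^2)$ in Part 1 and at least $(\sigma/(2\varepsilon))^3$ in Part 2. It suffices to show that $M-1$ calls are not enough.

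**Step 2: The instances.** Let $U\in\mathbb R^{2M\times M}$ and $V\in\mathbb R^{mq\times M}$ have orthonormal columns, and put $s=63\varepsilon/L$. For $u=(v,w)\in\mathbb R^{2M}\times\mathbb R^{mq}$, define

$$h(u)=3\varepsilon s\,f(U^Tv/s),\qquad Du=\frac L4VAU^Tv+\frac L2w,$$

$$\Omega=\{(sUx,w):x\in X,\ \|w\|\le2\varepsilon/L\},\qquad u_{\rm in}=0.$$

By Lemma 4.1(ii), $\nabla h$ is $L$-Lipschitz on $\Omega$, $\|D\|\le L$, and

$$F(0)-\inf_\Omega h\le18\varepsilon sRK^2\le1134\sigma^2/L\le\Delta.$$

Thus Assumption 2.1 holds. We also have

$$\operatorname{diam}\Omega\le2s\sqrt{10RK^2}+4\varepsilon/L\le403\sigma/L.\tag{4.3}$$

**Step 3: The resisting oracle.** Let $(v^t,w^t,y^t)$ be the $t$-th query, for $1\le t\le M$. If the method stops within $M-1$ calls, regard its output, with $y=0$, as every remaining query.

After seeing query $t$, choose the unit column $U_t$ orthogonal to $U_1,\dots,U_{t-1}$ and $v^1,\dots,v^t$. This is possible since $2t-1<2M$. Choose the column $V_t$ as follows.

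- In Part 1, choose for each block $i$ a unit vector $g_{t,i}\in\mathbb R^{2M}$ orthogonal to $g_{1,i},\dots,g_{t-1,i}$ and $y_i^1,\dots,y_i^t$. Set $V_t=m^{-1/2}(g_{t,1};\dots;g_{t,m})$. Then
$$\|(V\zeta)_i\|=\|\zeta\|/\sqrt m\qquad\text{for all }\zeta\in\mathbb R^M\text{ and all }i.\tag{4.4}$$
- In Part 2, reserve disjoint groups of $M$ blocks, one group for each column. On the $2M$ coordinates of group $t$, consider the polytope of vectors in $[-1,1]^{2M}$ orthogonal to the restrictions of $y^1,\dots,y^t$. An extreme point has at least $2M-t\ge M$ entries equal to $\pm1$. Normalize it and extend it by zero to obtain $V_t$. Each block of two rows of $V$ then has norm at most $\sqrt{2/M}$, so
$$\|V^Tz\|\le\sqrt{2/M}\,\sum_i\|z_i\|\qquad\text{for all }z.\tag{4.5}$$

In both cases the columns are orthonormal, and $U^Tv^t,V^Ty^t\in E_{t-1}$. The first component of $\Pi_\Omega(v,w)$ is $sU\Pi_X(U^Tv/s)$, and the second is the projection of $w$ onto a fixed ball. By Lemma 4.1(i), answer $t$ therefore depends only on the first $t$ columns of $U$ and $V$. So all answers are consistent with the final instance, and an output $u=(v,w)$ produced within $M-1$ calls satisfies $U^Tv\in E_{M-1}$.

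**Step 4: Consequences of stationarity.** Suppose that this output is $\varepsilon$-stationary, with associated $z$ and $y$. Then $u=(sUx,w)$ with $x\in X$ and $\xi_R=0$.

If $\|Ax\|<1$, take $\nu$ from Lemma 4.1(iv). The vector $(U\nu,0)$ is a feasible unit direction in $\ker D$, along which $h$ has derivative at most $-6\varepsilon/5$. This contradicts (2.3). Hence $\|Ax\|\ge1$, and the vector $\overline z=Du-\frac L2w=\frac{63}4\varepsilon VAx$ satisfies

$$\|\overline z\|\ge\tfrac{63}4\varepsilon,\qquad\|z-\overline z\|\le2\varepsilon.\tag{4.6}$$

Now take $x'$ from Lemma 4.1(iii) and let $u'=(sUx',\frac2L(Du-z))$. Then $u'\in\Omega$ and $D(u'-u)=-z$. With this test point, the multipliers on the zero blocks of $z$ drop out of (2.3). Using (4.3), we get

$$\sum_{z_i\ne0}\|z_i\|\varphi'(\|z_i\|)=\langle y,z\rangle\le6\varepsilon sK^2+\varepsilon\operatorname{diam}\Omega\le\frac{378\varepsilon^2K^2}L+\frac{\beta\varepsilon}{16}.\tag{4.7}$$

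Since $0\in\Omega$, we also have $\|z\|\le L\operatorname{diam}\Omega+\varepsilon\le t_0$.

**Step 5: The contradiction.** In Part 1, the right side of (4.7) is at most $\varepsilon^2\rho/8$. Let $S=\{i:\|z_i\|>\eta_0\}$. Each $i\in S$ contributes at least

$$\eta_0\varphi'(\eta_0)\ge\rho\eta_0^2=\varepsilon^2\rho/(2m)$$

to the left side, so $|S|\le m/4$. By (4.4), all blocks of $\overline z$ have the same norm. Hence

$$\tfrac{\sqrt3}2\|\overline z\|\le\|\overline z_{S^c}\|\le\|z_{S^c}\|+2\varepsilon\le\sqrt m\,\eta_0+2\varepsilon<3\varepsilon,$$

which contradicts (4.6).

In Part 2, $\varphi'(\|z_i\|)\ge\beta$ on the nonzero blocks. So (4.7) gives $\sum_i\|z_i\|\le C_1:=378\sigma^2/(L\beta)+\sigma/16$. By (4.5),

$$\|\overline z\|=\|V^T\overline z\|\le C_1\sqrt{2/M}+2\varepsilon.$$

Since $M\ge(\sigma/(2\varepsilon))^3$, this is at most $3\varepsilon$ when $\varepsilon_0$ is small. This again contradicts (4.6). ∎

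## 5 Box Constrained Image Reconstruction

The model used in the experiments of [8] has additional structure, which gives a better exponent with a dimension-dependent constant. Let $\Omega=[l_1,l_2]^n$ and $m=n$. Let $d_iu=(u_{i'}-u_i,\ u_{i''}-u_i)$ be the forward difference gradient with periodic or Neumann boundary conditions, so that $\|D\|^2\le8$.

In addition to Assumption 2.1, suppose that $\varphi'(0^+)=\infty$ and, as in [8], that $\varphi'$ is Lipschitz on $[t,\infty)$ for each $t>0$. Choose $G,\theta>0$ with

$$G\ge\max_\Omega\|\nabla h\|_1,\qquad\varphi(\theta)/\theta\ge\sqrt2\,G.$$

Let $\Lambda$ be the Lipschitz constant of $\varphi_\theta'$, and set $\ell=L+8\Lambda$. By Lemma 2.2, $\nabla F_\theta$ is $\ell$-Lipschitz on $\Omega$.

Lower bounds on nonzero image gradients, and algorithms that freeze zero gradients, are developed in [6, 17, 18]. We enforce an explicit lower bound at every iterate by merging gray levels.

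**Lemma 5.1** *Let $u\in\Omega$ and $0<\|d_iu\|<\theta$. Let $a$ and $b$ be the minimum and maximum of $u_i,u_{i'},u_{i''}$. Define $u'$ by applying*

$$\psi(s)=\min\{s,a\}+\max\{s-b,0\}$$

*to every pixel of $u$. Then $u'\in\Omega$, $I(u')\supset I(u)\cup\{i\}$, and $F(u')\le F(u)$.*

**Proof** The map $\psi$ is $1$-Lipschitz, sends $[l_1,l_2]$ into itself, and is constant on $[a,b]$. Thus $u'\in\Omega$, no block norm increases, and $d_iu'=0$. With $t=\|d_iu\|$, we have $\|u'-u\|_\infty\le b-a\le\sqrt2\,t$. Hence

$$F(u')-F(u)\le-\varphi(t)+\sqrt2\,Gt\le0,$$

because $\varphi(t)/t\ge\varphi(\theta)/\theta$ by concavity. ∎

Let $\mathcal M(u)$ be the result of repeating this merge until no block norm lies in $(0,\theta)$.

**Algorithm 2:** Set $u_0=\mathcal M(u_{\rm in})$. For $k=0,1,2,\dots$, let $S_k=\{v:d_iv=0\text{ for }i\in I(u_k)\}$ and compute

$$\overline u_{k+1}=\Pi_{\Omega\cap S_k}\big(u_k-\ell^{-1}\nabla F_\theta(u_k)\big),\qquad u_{k+1}=\mathcal M(\overline u_{k+1}).$$

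The projection averages over each connected region on which the images in $S_k$ are constant, and then clips to $[l_1,l_2]$. It costs $O(n)$ operations, as does a merge.

**Theorem 5.1** *Under the assumptions of this section, Algorithm 2 has the following properties.*

1. *It performs at most $n$ merges in total.*
2. *For every $\varepsilon>0$, all but at most $n+8\ell\Delta\varepsilon^{-2}$ of the iterates $u_1,u_2,\dots$ are $\varepsilon$-stationary without shift.*
3. *Every accumulation point $u^*$ of the full sequence satisfies (2.4), and each $\|d_iu^*\|$ is either zero or at least $\theta$.*

*For $\varphi(t)=t^p$, one may take $\theta=(\sqrt2G)^{-1/(1-p)}$ and $\ell=L+8p(\sqrt2G)^{(2-p)/(1-p)}$.*

**Proof** The set of zero blocks never shrinks, and each merge enlarges it. This proves Part 1.

Every nonzero block of $u_k$ has norm at least $\theta$. By Proposition 2.1(i), $(F-F_\theta)(v)\le(F-F_\theta)(u_k)$ for $v\in S_k$. Together with (2.1) and Lemma 5.1, this gives

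$$F(u_{k+1})\le F(\overline u_{k+1})\le F(u_k)-\tfrac\ell2\|\overline u_{k+1}-u_k\|^2.\tag{5.1}$$

Consider an iteration without a merge, and write $u=u_{k+1}=\overline u_{k+1}$. Since both sets are polyhedral, $N_{\Omega\cap S_k}(u)=N_\Omega(u)+S_k^\perp$. The elements of $S_k^\perp$ are the sums $\sum_{i\in I(u_k)}d_i^Ty_i$, and $I(u_k)\subset I(u)$. As $\varphi'(0^+)=\infty$ and the nonzero blocks of $u$ have norm at least $\theta$,

$$\nabla F_\theta(u)+S_k^\perp\subset\nabla h(u)+D^T\partial\Phi(Du).$$

By (2.1), the residual without shift at $u$ is at most $2\ell\|u-u_k\|$. If it exceeds $\varepsilon$, then $F$ falls by more than $\varepsilon^2/(8\ell)$, by (5.1). The total decrease is at most $\Delta$, which proves Part 2.

Part 2 shows that the residuals tend to zero. The sign condition in Lemma 3.1 is automatic when $z=Du$, and the set $\{0\}\cup[\theta,\infty)$ is closed. This proves Part 3. Finally, for $t^p$ we have $\varphi(\theta)/\theta=\theta^{p-1}$ and $\Lambda=p\theta^{p-2}$. ∎

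## 6 Conclusion

For $\varphi(t)=t^p$ and fixed $L,\Delta$, the deterministic first-order complexity of problem (1.1), under Assumption 2.1 and in the sense of Definition 2.1, is

$$\Theta\big(\min\{\varepsilon^{-3},\ m^{(2-p)/4}\varepsilon^{p/2-3}\}\big)$$

when the dimensions are unrestricted. ASDA attains this order and retains the limiting stationarity guarantee of ESDA. For the box constrained image model, a fixed smoothing parameter gives $O(\varepsilon^{-2})$ iterations without shift, with a constant depending on the image size. The lower bound does not cover randomized methods or the subclass with convex $h$, and the practical performance of the two algorithms has not been tested here.
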